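# Layered Fault-Tolerant Facility Location

Claude

*Autonomous unpublished manuscript*

**Abstract**

In fault-tolerant facility location with a common requirement $r$, every client is served by $r$ distinct open facilities. We ask what is lost if the open facilities must be split into $r$ disjoint *layers*, with every client using one facility of each layer. For metric instances, we show that the worst-case ratio between the two optima tends to exactly $1+2/e$ as $r\to\infty$. It equals $3/2$ for $r=2$, and never exceeds 3.

The upper bound is algorithmic. For every $\epsilon>0$ and all sufficiently large $r$, we round the usual LP relaxation, which makes no reference to layers, to a layered solution of expected cost at most $1+2/e+\epsilon$ times its value. For all sufficiently large $r$, it is NP-hard to approximate the best layered solution within $1+2/e-\epsilon$. The algorithm uses a recent rounding theorem for uncapacitated facility location as a black box. That theorem produces one good layer, and our contribution is to pack $r$ of them disjointly at almost no extra cost.

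## 1 Introduction

In metric fault-tolerant facility location (FTFL) with a common requirement, facilities $\mathcal F$ and clients $\mathcal D$ lie in a metric space with distances $c_{pq}$, and facility $i$ can be opened at cost $f_i\ge0$. Each client pays the sum of its distances to the $r$ nearest open facilities, and we minimize the total opening and service cost.

Swamy and Shmoys [23] treat a client as $r$ copies and allot disjoint sets of facilities to the copies. They compute this allotment separately for each client, so a facility may serve the first copy of one client and the fifth copy of another. Can a single allotment serve all the clients?

The question arises whenever the $r$ facilities of a client must be of different kinds. For example, a service may be run on $r$ independent software stacks, one per facility, so that no single bug cuts off a client. Or a file may be cut into $r$ pieces, with room for one piece at each facility. With an MDS erasure code, any $r$ facilities suffice to recover the file. Without coding, a client needs one facility holding each piece.

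Formally, a *layered solution* consists of disjoint nonempty sets $S_1,\dots,S_r\subseteq\mathcal F$. Its cost is
$$\sum_{k=1}^r\Big(\sum_{i\in S_k}f_i+\sum_{j\in\mathcal D}c(j,S_k)\Big),\qquad\text{where } c(j,S)=\min_{i\in S}c_{ij}.$$
Thus it is a packing of $r$ solutions to the uncapacitated facility location (UFL) problem. The *price of layering* $\pi_r$ is the supremum, over metric instances, of the ratio of the layered optimum to the FTFL optimum. Throughout, $\beta=1+2/e\approx1.736$.

Our main result is that $\lim_{r\to\infty}\pi_r=\beta$. The upper bound holds even against the standard relaxation of FTFL:
$$\min\Big\{\sum_if_iy_i+\sum_{i,j}c_{ij}x_{ij}\ :\ \sum_ix_{ij}\ge r\ \ \forall j,\quad 0\le x_{ij}\le y_i\le1\ \ \forall i,j\Big\}.\tag{LP}$$
For $r\ge r_0(\epsilon)$, a randomized polynomial-time algorithm finds a layered solution of expected cost at most $\beta+\epsilon$ times the value of (LP) (Theorem 6.2). Conversely, $\pi_r\ge1+2(1-1/r)^r$ for all $r$, and a factor of $\beta-\epsilon$ is NP-hard to achieve for large $r$ (Theorems 7.1 and 7.3).

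We also show that $\pi_2=3/2$, and that for every $r$ we have $\pi_r\le3$ and a 3.28-approximation algorithm. We do not determine $\pi_r$ for any fixed $r\ge3$, and our $r_0(\epsilon)$ is doubly exponential in a power of $1/\epsilon$.

**Related Work.** Swamy and Shmoys [23] gave a 1.52-approximation for FTFL with a common requirement. Byrka, Srinivasan and Swamy [6] obtained 1.725 for arbitrary requirements. For UFL, OpenAI [19], building on Byrka et al. [4], recently showed how to round a fractional solution while losing essentially only a factor $\beta$ in the service cost. We use the formulation of Hajiaghayi, Mahdian and Mirrokni [15].

The layered problem is the case of *data placement* [2] in which caches have unit size and every client wants every object. The best factor we know of for metric data placement is $1+2e$, due to Etesami [9]. When the clients are the facilities, guarantees with factor 3 are known for a distributed recoloring protocol [18], for the bottleneck objective [17], and for the equilibria of a replication game [10]. In that setting, Acharya, Kumar and Cadambe [1] and Pathegama and Cadambe [20] study when uncoded storage meets the $r$-nearest-facilities bound exactly. Bhowmick, Inamdar and Varadarajan [3] extract disjoint sets of servers to reduce multi-covering by balls to covering, at a constant-factor loss. We know of no earlier work on the exact worst-case ratio.

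**Our Techniques.** Once the open facilities are fixed, giving each of them weight $1/r$ yields a fractional UFL solution, and rounding it yields one good layer. We remove such layers one at a time. Before each rounding we pass to a sparse random sample of the remaining facilities. This makes every neighborhood drain at a steady rate, however correlated the output of the rounding may be. Clients with barely $r$ facilities nearby cannot tolerate even small fluctuations, and for them we coordinate the near facilities with the few distant ones.

Several ingredients have precedents. We choose centers by filtering, as in [8]. Clients whose farthest facility is much farther than the average also get special treatment in [14]. The preprocessing steps of [5, 19] couple the near and far parts of a fractional assignment for a single UFL solution. Random augmentation, which we need in Section 6, is also used in [15].

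## 2 A simple factor-3 algorithm

Until Section 6 we fix a set $F$ of at least $r$ open facilities and consider only the service cost. Let $F_j$ be the $r$ facilities of $F$ nearest to $j$, and let $D_j=\sum_{i\in F_j}c_{ij}$.

Suppose that some facilities have been *placed* in layers and the others are *free*. *Greedy completion* takes the free facilities in any order and puts each facility $i$ in a layer $S_k$ that currently maximizes $c(i,S_k)$, where $c(i,\emptyset)=\infty$. This is essentially the rule of [18]. We need to analyze it from an arbitrary starting point. Call a set of $r$ facilities a *transversal* if no two of them are placed in the same layer.

**Lemma 2.1** *Let $A$ be a transversal, let $A_0\subseteq A$ be its free facilities, and let $p$ be any point. After greedy completion,*
$$\sum_kc(p,S_k)\le\sum_{i\in A}c_{ip}+2\sum_{i\in A_0}c_{ip}\qquad\text{and}\qquad\max_kc(p,S_k)\le3\max_{i\in A}c_{ip}.$$

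**Proof:** Let $A'$ be the part of $A$ that is still free. We maintain a set $K$ of $r-|A'|$ layers, initially those that meet $A$, so that
$$\sum_{k\in K}c(p,S_k)+3\sum_{i\in A'}c_{ip}$$
never increases. Placing a facility outside $A$ can only help. Suppose that $i\in A'$ is put in layer $k$. If $k\notin K$, add $k$ to $K$. Otherwise add any $k'\notin K$. Just before the step,
$$c(p,S_{k'})\le c_{ip}+c(i,S_{k'})\le c_{ip}+c(i,S_k)\le2c_{ip}+c(p,S_k),$$
and just after it $c(p,S_k)\le c_{ip}$. In both cases the first sum grows by at most $3c_{ip}$. This proves the first bound.

Let $t=\max_{i\in A}c_{ip}$. If $A$ ends with one facility in each layer, the second bound is clear. Otherwise some $i\in A$ was put in a layer that already met $A$. At that moment every layer was within $2t$ of $i$, and hence within $3t$ of $p$. ■

**Theorem 2.2** *For every $r$, the set $F$ can be split into $r$ layers so that every client $j$ pays at most $3D_j$. Hence $\pi_r\le3$. The layered problem has a 3.28-approximation algorithm for every $r$.*

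**Proof:** Start with all facilities free and take $A=F_j$ in Lemma 2.1.

For any $s\ge1$, Theorem 6.3 and Lemma 6.5 of [23] give an FTFL solution of cost at most $(1.11+\ln s)F^*+(1+0.78/s)C^*$, where $F^*$ and $C^*$ are the opening and service costs of any solution to (LP). Apply this with all distances tripled and $s=8.7$, and split the result into layers. ■

## 3 Reaching $1+2/e$: an overview

Suppose that $k$ layers remain to be built. Give each free facility weight $1/k$, and round so as to preserve these marginals. In expectation, a $k/r$ fraction of every neighborhood is then free at this stage, so the fractional solution seems to keep its quality. There are two difficulties.

First, the rounding might occasionally take a whole neighborhood, leaving nothing for the later layers. To prevent this, we sample the free facilities at rate $M/k$, for a large constant $M$, and give the sampled ones weight $1/M$. The marginals are unchanged, but the number of facilities that a layer takes from a neighborhood now has bounded variance.

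Second, a client may have $r-1$ facilities at distance 0 and one at distance 1. Then $D_j=1$, and a single repeated layer in $F_j$ can be arbitrarily expensive. We withhold such a dense *core* from the rounding and let it supply one facility per layer. It skips a layer whenever a facility of its distant *tail* is sampled.

The first remedy needs $M$ to be large compared with the spread of a client's distances, and the second needs $M$ to be small compared with it. Clients in between lose a factor that does not depend on $M$. We choose $M$ at random from many widely separated values, so each client is rarely in between.

### 3.1 Tools

**Filtering.** Given numbers $g_j\ge0$, scan the clients in nondecreasing order of $g_j$. Make $j$ a *center* unless an earlier center is within distance $4g_j$. Let $\Delta_v$ be the distance from center $v$ to the nearest other center, or $\infty$ if there is none. Then $\Delta_v>4g_v$ for every center $v$, and every client $j$ has a center $v(j)$ with
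$$g_{v(j)}\le g_j,\qquad c_{jv(j)}\le4g_j.\tag{1}$$

**Dependent rounding** [22, 6]. Given $w\in[0,1]^U$ and a laminar family on $U$, one can sample in polynomial time a set $Q\subseteq U$ with the following properties: $\Pr[i\in Q]=w_i$; $\Pr[i,i'\in Q]\le w_iw_{i'}$ for $i\ne i'$; and $|Q\cap B|\in\{\lfloor w(B)\rfloor,\lceil w(B)\rceil\}$ for every set $B$ of the family.

**Rounding one layer.** We use the following result.

**Theorem 3.1** ([15, Theorem 4.1], building on [19]) *Given a rational metric UFL instance with arbitrary nonnegative opening costs, and any feasible rational fractional solution with opening cost $F^*$ and service cost $C^*$, one can find in polynomial time a solution of cost at most $F^*+\beta C^*$.*

**Corollary 3.2** *Fix $\epsilon>0$. Given a fractional UFL solution $(x,y)$ with service cost $C^*$, one can sample in polynomial time a nonempty set $O$ with $\Pr[i\in O]=y_i$ for all $i$ and $\mathrm E\big[\sum_jc(j,O)\big]\le(\beta+\epsilon)C^*$.*

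**Proof:** It suffices to get $\Pr[i\in O]\le y_i$, since we can then add facilities at random. If $C^*=0$, choose at each client location one facility at that location, with probability proportional to $y_i$.

Otherwise we follow Carr and Vempala [7]. Minimizing the expected service cost over distributions with marginals at most $y$ is a linear program. Its dual maximizes $\mu-\sum_if_iy_i$ subject to $f\ge0$ and $\mu\le f(O)+\sum_jc(j,O)$ for all $O$. Fix a rational $\beta'\in(\beta,\beta+\epsilon]$. For any $(\mu,f)$ with $f\ge0$ and value at least $\beta'C^*$, Theorem 3.1 finds a violated constraint. So the ellipsoid method finds polynomially many sets $O$ whose constraints bound the dual value by $\beta'C^*$. Solve the primal over these sets. ■

## 4 The algorithm in detail

Let $1/\epsilon\ge10$ be an integer and let $L=\epsilon^{-4}$. Define $\delta_1=\epsilon^2$ and $\delta_{l+1}=\delta_l^9$, and assume that $r\ge\delta_L^{-15}$. The algorithm picks $\delta$ uniformly from $\{\delta_1,\dots,\delta_L\}$ and sets
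$$M=\delta^{-2},\qquad\Lambda=\frac2{\epsilon^2\delta},\qquad\tau=\frac{\epsilon\delta}8,\qquad k_0=\lceil\delta r\rceil,\qquad r^+=\lceil(1+\epsilon)r\rceil.$$

Let $C_j=D_j/r$. Let $R_j$ be the distance from $j$ to its $r^+$-th nearest facility, or $\infty$ if $|F|<r^+$. Note that $C_j\le R_j$ and $R_j\le R_{j'}+c_{jj'}$. The *skew* of $j$ is $\sigma_j=R_j/C_j$, with $\sigma_j=\infty$ if $C_j=0$. Client $j$ is *ordinary* if $\sigma_j<6\Lambda$, and *skewed* otherwise.

**Phase 1.** Filter the clients with $g_j=\min(R_j,\Lambda C_j)$. Each center $v$ receives a *region*.

- If $R_v<\Lambda C_v$, then $v$ is *rich*. Its region, called a *cluster*, consists of its $r^+$ nearest facilities.
- Otherwise $v$ is *scarce*. Its region is the *core* $K_v=\{i\in F_v:c_{iv}\le\epsilon\Delta_v\}$. Its *tail* is $T_v=F_v\setminus K_v$. The tail is *short* if $|T_v|\le\delta^7r$.

A tail may meet other tails and other regions.

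**Phase 2.** Initially all facilities are free and all clusters are *live*. The *pool* consists of the free facilities that lie neither in a core nor in a retired cluster. For $k=r,r-1,\dots,k_0+1$ we perform the following steps, called *round $k$*.

S1. *Retire* every live cluster that has at most $(1+\epsilon/2)k$ free facilities: put one of its free facilities in each of $S_1,\dots,S_k$. Let $P_k$ be the pool after this step.

S2. Sample from $P_k$ by dependent rounding, with all weights $M/k$ and with the intersections of $P_k$ with the clusters as the laminar family. Independently, each scarce center *nominates* a uniformly random facility of its core that it has not nominated before. Let $Q_k$ consist of the sampled facilities and the nominees.

S3. The nominee of $v$ is *vetoed* if $T_v$ is short and $Q_k\cap T_v\ne\emptyset$. Put all nominees that are not vetoed in $S_k$.

S4. Form a fractional UFL solution for the ordinary clients. Give weight $y_i=1/M$ to each $i\in Q_k\cap P_k$, and weight 1 to each facility already in $S_k$. For each scarce center $v$, add a *phantom* facility of weight 1, at a new point joined to $v$ by an edge of length $6R_v/\epsilon$. Assign each ordinary client to its nearest unit of weight. Obtain $O_k$ from Corollary 3.2, and put $O_k\cap P_k$ in $S_k$.

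If there are no ordinary clients, S4 simply puts each facility of $Q_k\cap P_k$ in $S_k$ with probability $1/M$. If there is one, then all $R_v$ are finite. After the last round, retire every live cluster as in S1, with $k=k_0$.

**Phase 3.** Apply greedy completion to all facilities that are still free.

## 5 Analysis

We first establish the geometric facts and the guarantees that hold in every execution (Lemmas 5.1–5.3). Lemma 5.4 shows that the pool drains evenly. Lemmas 5.5 and 5.6 bound the costs of ordinary and skewed clients, and Theorem 5.7 averages over $\delta$. Until then $\delta$ is fixed. All constants hidden by $O(\cdot)$ are absolute.

**Lemma 5.1** *(i) The regions are disjoint, and every tail has at most $\tau r$ facilities. If $w$ is a nearest other center to $v$, then the region of $w$ lies within $2\Delta_v$ of $v$, and $R_v\le2\Delta_v$.*

*(ii) Let $j$ be skewed and $v=v(j)$. Then $v$ is scarce, $C_v\le C_j$, $c_{jv}\le8C_j$, and $\sum_{i\in F_v}c_{ij}\le(1+32\epsilon)D_j$.*

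**Proof:** (i) The region of any center $v$ lies within $\Delta_v/4$ of $v$, so the regions are disjoint. A scarce center has $\Delta_v>4\Lambda C_v$, so
$$|T_v|\le\frac{rC_v}{\epsilon\Delta_v}\le\frac r{4\epsilon\Lambda}=\tau r.$$
Since $\Delta_w\le\Delta_v$, the regions of $v$ and $w$ both lie within $2\Delta_v$ of $v$. Together they have at least $2(1-\tau)r\ge r^+$ facilities.

(ii) If $C_j=0$, then (1) gives $c_{jv}=g_v=0$. Hence $C_v=0$ and all the claims hold. So let $C_j>0$. We have $g_j=\Lambda C_j$ and $R_j\ge6\Lambda C_j$. If $v$ were rich, (1) would give $R_j\le c_{jv}+R_v\le5\Lambda C_j$. So $v$ is scarce, and $C_v\le C_j$ by (1).

The balls of radius $4C_j$ around $j$ and $v$ each contain at least $3r/4$ facilities. If they were disjoint, we would have $R_j\le(4\Lambda+4)C_j$, a contradiction. Hence $c_{jv}\le8C_j$.

At most $\epsilon r$ facilities outside $F_j$ are at distance less than $R_j$ from $j$. A facility at distance at least $R_j$ from $j$ is at distance at least $\Lambda C_j$ from $v$, and $F_v$ has at most $r/\Lambda\le\epsilon r$ such facilities. Thus $|F_v\setminus F_j|\le2\epsilon r$. Match each $i\in F_v\setminus F_j$ with a distinct $i'\in F_j\setminus F_v$. Since $c_{iv}\le c_{i'v}$, we have $c_{ij}\le c_{i'j}+2c_{jv}\le c_{i'j}+16C_j$. Summing gives the last claim. ■

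**Lemma 5.2** *Phase 2 can always be carried out, and at its end every region has at least $\tau r$ free facilities. In step S4 every cluster has weight at least 1.*

**Proof:** A core has at least $r-\tau r$ facilities and makes $r-k_0$ nominations. So at least $k_0-\tau r\ge\tau r$ of its facilities stay free.

In step S2, a live cluster has between $k$ and $2r$ pool facilities, so between $M$ and $3\delta^{-3}$ of them are sampled. In particular it has weight at least 1 in S4. No cluster retires in round $r$. A cluster retired with parameter $k$ survived step S1 of round $k+1$, so just before retiring it has at least $(1+\epsilon/2)k-3\delta^{-3}\ge k+\tau r$ free facilities. It then supplies a facility to each remaining layer, which has weight 1 in S4, and it keeps $\tau r$ free.

Finally, every center has a cluster or a phantom, so the fractional solution in S4 exists. ■

Say that a facility is *drawn* in round $k$ if it is put in $S_k$ in step S3 or S4. Such a facility belongs to $Q_k$. A facility $i\in T_v$ is *good for $v$* if $T_v$ is short and $i$ is drawn in a round $k$ with $Q_k\cap T_v=\{i\}$. The other facilities of $T_v$ are *bad for $v$*.

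**Lemma 5.3** *Let $v$ be scarce. At the end of Phase 2, a transversal can be obtained from $F_v$ by replacing each bad facility with a free facility within $2\Delta_v$ of $v$. After Phase 3, every layer is within $6R_v/\epsilon$ of $v$.*

**Proof:** The placed facilities of $K_v$ lie in distinct layers, and so do the good facilities. If a good facility is drawn in round $k$, then the nominee of $v$ is vetoed in that round, so $S_k$ misses $K_v$.

If $T_v\ne\emptyset$, then $v$ has a nearest other center $w$. There are at most $\tau r$ bad facilities, and the region of $w$ has at least $\tau r$ free ones. These are neither good nor in $K_v$, so they can serve as the replacements.

If $T_v\ne\emptyset$, we also have $\epsilon\Delta_v<R_v$. So in all cases the transversal lies within $2R_v/\epsilon$ of $v$. Now apply Lemma 2.1. ■

The last claim justifies the phantoms: for every round $k$ and ordinary client $j$, the final layer $S_k$ satisfies
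$$c(j,S_k)\le c(j,O_k).\tag{2}$$

**Lemma 5.4** *Let $k$ be any round.*

*(i) Each nominee is vetoed with probability at most $\delta$, even conditioned on the past and on its identity.*

*(ii) Each facility outside the cores has expected weight at most $1/r$ in step S4.*

*(iii) If $N$ is a fixed set of at most $r$ facilities outside the cores, then its weight $y(N)$ in step S4 satisfies $\mathrm E\big[(|N|/r-y(N))^+\big]\le3\delta$.*

*(iv) Each facility is drawn in some round with probability at least $1-3\delta$. If $T_v$ is short, each $i\in T_v$ is bad for $v$ with probability at most $4\delta$.*

**Proof:** In round $k$ a nominee is chosen from at least $k-\tau r\ge k/2$ candidates. Let $p=1/(\delta^3r)$, so that $p\ge M/k\ge2/k$. Given the past, any facility lies in $Q_k$ with probability at most $p$, and any two facilities both lie in $Q_k$ with probability at most $p^2$. The set $Q_k\cap T_v$ is conditionally independent of the nominee of $v$. For a short tail it is nonempty with probability at most $\delta^7rp\le\delta$. This proves (i).

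Given the past, each facility of $P_k$ is drawn in round $k$ with probability exactly $1/k$. Fix a set $N$ of at most $2r$ facilities outside the cores. Let $W_k=|N\cap P_k|/k$, let $Y_k$ be the number of facilities of $N$ drawn in round $k$, and let $\xi_k=(W_k-Y_k)/(k-1)$. The $\xi_k$ are martingale differences. Since $(|N\cap P_k|-Y_k)/(k-1)=W_k+\xi_k$, we have
$$W_k=\frac{|N|}r+\sum_{k'>k}\xi_{k'}-Z_k.\tag{3}$$
Here $Z_k$ counts $1/k'$ for each facility of $N$ that leaves the pool in step S1 of a round $k'\ge k$. As $Y_k\le|N\cap Q_k|$, we have $\mathrm E[Y_k^2]\le2rp+(2rp)^2\le6\delta^{-6}$. Therefore
$$\sum_k\mathrm E[\xi_k^2]\le r\cdot\frac{6\delta^{-6}}{(\delta r)^2}\le\delta^4.\tag{4}$$

Take $N$ to be a cluster, so that $|N|/r\ge1+\epsilon$. It retires during one of the rounds only if some partial sum of the $\xi_k$ is at most $-\epsilon/2$. By (4) and Kolmogorov's inequality for martingales, this has probability at most $4\delta^4/\epsilon^2\le\delta^2$.

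It follows that every facility $i$ outside the cores has $k/r-\delta^2\le\Pr[i\in P_k]\le k/r$. Its expected weight in round $k$, and the probability that it is drawn in that round, both equal $\Pr[i\in P_k]/k$. This lies between $(1-\delta)/r$ and $1/r$, which proves (ii).

For (iii), note that given the past, $y(N)=|N\cap Q_k|/M$ has mean $W_k$ and variance at most $W_k/M$. Since $\mathrm E[W_k]\le1$, we get $\mathrm E|y(N)-W_k|\le\delta$. In (3), the sum has expected absolute value at most $\delta^2$, and $\mathrm E[Z_k]\le|N|\delta^2/(\delta r)\le\delta$. This proves (iii).

For (iv), use $k_0\le2\delta r$. A facility outside the cores is drawn with probability at least $(r-k_0)(1-\delta)/r\ge1-3\delta$. A core facility is nominated with probability at least $(r-k_0)/r$, so (i) gives the same bound. Finally, a facility of a short tail shares some $Q_k$ with another facility of that tail with probability at most $r\cdot\delta^7r\cdot p^2=\delta$. ■

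**Lemma 5.5** *The expected total cost of the ordinary clients is at most*
$$\sum_{j\text{ ordinary}}\big(\beta+O(\epsilon)+O(\delta\sigma_j/\epsilon)\big)D_j.$$

**Proof:** Fix an ordinary client $j$ and let $b_j=31R_j/\epsilon$. By (1), $c_{jv(j)}\le4R_j$, and so $R_{v(j)}\le5R_j$. Hence the cluster or phantom of $v(j)$ lies within $b_j$ of $j$. By Lemmas 5.2 and 5.3, every round offers a unit of weight within $b_j$ of $j$, and each of the final layers $S_1,\dots,S_{k_0}$ is within $b_j$ of $j$. These $k_0$ layers cost $j$ at most $2\delta rb_j=O(\delta\sigma_j/\epsilon)D_j$.

By (2) and Corollary 3.2, it now suffices to show that in each round the expected fractional cost of $j$ is at most
$$(1+3\epsilon)C_j+O(\delta R_j/\epsilon).\tag{5}$$

Let $N$ be the part of $F_j$ outside the cores, and consider the following assignment. Client $j$ uses all the weight on $N$. For each scarce $v$ and each $i\in F_j\cap K_v$, it uses weight $1/r$ on the nominee of $v$, unless that nominee is vetoed. Any excess over one unit is discarded, and any shortfall is made up within distance $b_j$.

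By parts (i) and (iii) of Lemma 5.4, the expected shortfall is at most $4\delta$, and it costs $O(\delta R_j/\epsilon)$. By part (ii), the weight on $N$ has expected cost at most $\frac1r\sum_{i\in N}c_{ij}$.

Now let $i\in F_j\cap K_v$. The nominee of $v$ is uniformly distributed on $K_v$, so its expected distance from $j$ is at most $c_{jv}+C_v$. Fix a center $v_0$ nearest to $j$.

- If $v\ne v_0$, then $\Delta_v\le2c_{jv}$. So $c_{jv}\le c_{ij}+2\epsilon c_{jv}$, which gives $c_{jv}\le(1+3\epsilon)c_{ij}$.
- If $v=v_0$, then $c_{jv}\le c_{ij}+c_{iv}$, and the terms $c_{iv}$ sum to at most $rC_v$ over all such $i$.

In both cases $c_{jv}\le4R_j$, so $C_v\le R_v/\Lambda\le5R_j/\Lambda$. The weight on nominees therefore has expected cost at most
$$\frac{1+3\epsilon}r\sum_{i\in F_j\setminus N}c_{ij}+\frac{10R_j}\Lambda.$$
Since $10/\Lambda\le\delta$, this proves (5). ■

**Lemma 5.6** *A skewed client $j$ has expected cost $O(1/\epsilon)D_j$. If $\sigma_j>\delta^{-8}$, its expected cost is at most $(1+O(\epsilon))D_j$.*

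**Proof:** Let $v=v(j)$. Apply Lemma 2.1 to the transversal of Lemma 5.3. The cost of $j$ is at most
$$\sum_{i\in F_v}c_{ij}+2\sum_{i\in K_v\text{ not drawn}}c_{ij}+3\sum_{i\text{ bad for }v}(c_{jv}+2\Delta_v).$$
Every $i\in T_v$ has $\Delta_v<c_{iv}/\epsilon$. Suppose that each of them is bad with probability at most $q$. By Lemmas 5.1 and 5.4(iv), the expected cost is at most
$$\big((1+6\delta)(1+32\epsilon)+24\tau+6q/\epsilon\big)D_j.$$
Taking $q=1$ gives the first claim. If $T_v$ is short, we can take $q=4\delta\le4\epsilon^2$, which gives $(1+O(\epsilon))D_j$. If $T_v$ is not short, then $C_j\ge C_v>\delta^7\epsilon\Delta_v$. Since $R_j\le c_{jv}+R_v\le8C_j+2\Delta_v$, we then have $\sigma_j\le8+2/(\epsilon\delta^7)\le\delta^{-8}$. ■

**Theorem 5.7** *Let $\Gamma=\delta_L^{-8}$, which depends only on $\epsilon$. For $r\ge\delta_L^{-15}$, the algorithm splits $F$ in polynomial time into $r$ layers of expected service cost at most*
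$$(1+O(\epsilon))\sum_jD_j+\frac2e\sum_{j:\,\sigma_j\le\Gamma}D_j\ \le\ (\beta+O(\epsilon))\sum_jD_j.$$

**Proof:** Call $j$ *critical* if $\epsilon^2/\delta<\sigma_j\le\delta^{-8}$. An ordinary client has $\sigma_j<12/(\epsilon^2\delta)\le\delta^{-8}\le\Gamma$. So the term $\delta\sigma_j/\epsilon$ in Lemma 5.5 is at most $12\epsilon^{-3}$, and it is at most $\epsilon$ unless $j$ is critical. A skewed client that is not critical has $\sigma_j>\delta^{-8}$.

Thus, for fixed $\delta$, Lemmas 5.5 and 5.6 give the claimed bound plus $O(\epsilon^{-3})D_j$ for each critical $j$. Since $\epsilon^2/\delta_{l+1}\ge\delta_l^{-8}$, a client is critical for at most one of the $L=\epsilon^{-4}$ values of $\delta$. Its extra term therefore has expectation $O(\epsilon)D_j$. ■

## 6 Incorporating opening costs

Applying Theorem 5.7 to an optimal FTFL solution shows that $\limsup_r\pi_r\le\beta$. Applying it to an approximate solution would seem to multiply two approximation factors. We avoid this because the two losses fall in different places. Layering loses only on clients of bounded skew, while rounding (LP) loses only on the distant part of a highly skewed assignment.

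Let $B(p,t)$ be the set of facilities within distance $t$ of $p$. For $w\in[0,1]^{\mathcal F}$ define
$$q_p(w,t)=\big(r-w(B(p,t))\big)^+,$$
and identify sets with their indicator vectors. The cheapest assignment of $r$ units of $w$ to $p$ costs $\int_0^\infty q_p(w,t)\,dt$. Let $(x,y)$ be optimal for (LP), and let $rC_j^*=\int_0^\infty q_j(y,t)\,dt$ be the service cost of $j$. By monotonicity, $q_j(y,t)\le rC_j^*/t$.

The algorithm is as follows.

1. Filter the clients with $g_j=8C_j^*$. In this section $v(j)$ and $\Delta_v$ refer to this filtering.
2. Round $y$ to a set $F'$ by dependent rounding. The laminar family consists of the balls $B(v,t)$, for all centers $v$ and all $t<\Delta_v/2$.
3. Obtain $F$ by adding each facility $i$ to $F'$ independently with probability $0.7y_i$.
4. Split $F$ into layers by Theorem 5.7.

**Lemma 6.1** *Let $r\ge4$. Then $|F'|\ge r$, and the following hold for every client $j$ and center $v$.*

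*(i) $\mathrm E[q_j(F',t)]\le q_j(y,t)+\sqrt r$ for all $t$.*

*(ii) If $t<\Delta_v/2$, then $\mathrm E[q_v(F',t)]=q_v(y,t)$ and $q_v(F',t)\le q_v(y,t)+1$. If $t\ge9\Delta_v/8$, then $q_v(F',t)=0$.*

*(iii) $\mathrm E[q_j(F,t)]\le(1-e^{-0.7})\,q_j(y,t)+e^{-0.7}\,\mathrm E[q_j(F',t)]$ for all $t$.*

**Proof:** (i) The count $X=|F'\cap B(j,t)|$ has mean $m=y(B(j,t))$ and variance at most $m$. If $m\le r$, use $(r-X)^+\le r-m+|X-m|$. If $m>r$, use $(r-X)^+\le(r/m)|X-m|$.

(ii) For $t<\Delta_v/2$, the count in $B(v,t)$ is the floor or ceiling of its mean, and $(r-\cdot)^+$ is linear between consecutive integers. This gives the first two claims.

Every center $w$ has $4C_w^*<\Delta_w/8$ and $y(B(w,4C_w^*))\ge3r/4$. So this ball contains at least $\lfloor3r/4\rfloor\ge r/2$ facilities of $F'$. The balls of $v$ and of its nearest other center are disjoint and lie within $9\Delta_v/8$ of $v$. This gives the last claim, and shows that $|F'|\ge r$ if there are at least two centers. If there is only one, then $\mathcal F$ belongs to the laminar family, and again $|F'|\ge r$.

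(iii) Step 3 dominates the process that adds each facility $i$ at Poisson rate $y_i$ for time $0.7$. Let $S$ be the current set in this process, and let $q=q_j(S,t)$. While $q>0$, it drops by one at rate
$$y(B(j,t)\setminus S)\ge y(B(j,t))-(r-q)\ge q-q_j(y,t).$$
The lower bound on the rate also holds when $q=0$. So the derivative of $\mathrm E[q]$ is at most $-(\mathrm E[q]-q_j(y,t))$, and integrating gives the claim. ■

**Theorem 6.2** *For every $\epsilon>0$ there is an $r_0$ such that, for all $r\ge r_0$, a randomized polynomial-time algorithm finds a layered solution of expected cost at most $1+2/e+\epsilon$ times the value of (LP).*

**Proof:** We prove the factor $\beta+O(\epsilon)$, which suffices. The expected opening cost is at most $1.7\sum_if_iy_i$, and $1.7<\beta$. Define $D_j$, $R_j$ and $\sigma_j$ with respect to the random set $F$. Let $X_j=\beta D_j$ if $\sigma_j\le\Gamma$, and $X_j=D_j$ otherwise. By Theorem 5.7 it is enough to show that, for large $r$,
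$$\mathrm E[X_j]\le(\beta+O(\epsilon))\,rC_j^*.\tag{6}$$
Let $v=v(j)$ and $u=c_{jv}$, so that $C_v^*\le C_j^*$ and $u\le32C_j^*$. If $C_j^*=0$, then $D_j=0$ by Lemma 6.1(ii). So let $C_j^*>0$.

Suppose first that $\Delta_v\le r^{1/4}C_j^*$. By Lemma 6.1(ii), $q_j(F,t)=0$ for $t\ge2r^{1/4}C_j^*$. Part (i) then gives $\mathrm E[D_j]\le(1+2r^{-1/4})rC_j^*$, and (6) follows.

Now suppose that $\Delta_v>r^{1/4}C_j^*$. Let $t_0=r^{1/8}C_j^*$, which is at least $4u$ for large $r$. Write $D_j=D'+D''$, where $D'$ and $D''$ are the integrals of $q_j(F,t)$ below and above $t_0$. Let
$$a=\int_0^{t_0}q_j(y,t)\,dt,\qquad h=\int_{t_0-2u}^\infty q_j(y,t)\,dt.$$
The overlap of the two ranges contributes at most $2u\cdot2rC_j^*/t_0$, so $a+h\le(1+128r^{-1/8})rC_j^*$. By Lemma 6.1(i), $\mathrm E[D']\le a+r^{5/8}C_j^*$.

The function $\mathrm E[q_v(F',\cdot)]$ is nonincreasing, equals $q_v(y,\cdot)$ below $\Delta_v/2$, and vanishes from $9\Delta_v/8$ on. Since $t_0\le r^{-1/8}\Delta_v$ and $\frac{9/8}{1/2}<2.3$, for large $r$ we have
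$$\int_{t_0}^\infty\mathrm E[q_j(F',t)]\,dt\le\int_{t_0-u}^\infty\mathrm E[q_v(F',t)]\,dt\le2.3\int_{t_0-u}^{\Delta_v/2}q_v(y,t)\,dt\le2.3h.$$
This also holds if $\Delta_v=\infty$. By Lemma 6.1(iii), $\mathrm E[D'']\le(1+1.3e^{-0.7})h\le\beta h$.

Finally, for $t\ge t_0$ we always have $q_j(F,t)\le q_v(F',t_0/2)\le2r^{7/8}+1$, and $q_j(F,t)=0$ for $t\ge R_j$. So whenever $\sigma_j\le\Gamma$,
$$D''\le3r^{7/8}R_j\le3\Gamma r^{-1/8}D_j,$$
which implies $D_j\le(1+\epsilon)D'$ for large $r$. Hence $X_j\le(\beta+\epsilon)D'+D''$ in every outcome. Taking expectations gives (6). ■

## 7 Lower bounds and the case $r=2$

In both constructions below, opening costs are zero. Distinct facilities are at distance 2, as are distinct clients. A client is at distance 1 from the facilities that *cover* it, and at distance 3 from the others. This is always a metric. The first construction is the familiar gap instance for UFL [13].

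**Theorem 7.1** *For every $r\ge2$, $\pi_r\ge1+2(1-1/r)^r$. Hence $\lim_{r\to\infty}\pi_r=1+2/e$.*

**Proof:** Take $n$ facilities, with $n$ large. For each $r$-subset, create a client covered by exactly that subset. In FTFL every client pays $r$.

A layer of $m$ facilities leaves uncovered a fraction
$$\binom{n-m}r\Big/\binom nr\ge\big((1-(m+r)/n)^+\big)^r$$
of the clients. This bound is convex and nonincreasing in $m$, and the average layer has at most $n/r$ facilities. So the average client pays at least $r\big(1+2(1-1/r-r/n)^r\big)$. Let $n\to\infty$. The limit of $\pi_r$ follows from this bound and Theorem 5.7. ■

In this instance with $n\ge r^2$, any partition into layers has a layer with at least $r$ facilities, and a client covered only by these pays $3r-2$. So the per-client factor 3 of Theorem 2.2 is also asymptotically best possible.

**Theorem 7.2** $\pi_2=3/2$.

**Proof:** The lower bound is Theorem 7.1. For the upper bound, take the facilities of an optimal FTFL solution and repeatedly match the closest unmatched pair. Split each pair between the two layers by an independent fair coin, and put a leftover facility in a random layer.

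Let $F_j=\{i,i'\}$. With probability at least $1/2$ these lie in different layers, and $j$ pays $D_j$. Otherwise, consider the one of $i,i'$ that was matched first. Its partner lies in the other layer and is within $c_{ii'}\le D_j$ of it, so $j$ pays at most $2D_j$. ■

For the hardness result we combine Feige's coverage gadget [11] with the symmetry of 3-colorings. This combination comes from work on the domatic number [12] and on submodular welfare [16]. We include the argument in the form that we need.

**Theorem 7.3** *For every $\epsilon>0$ and every sufficiently large fixed $r$, it is NP-hard to approximate the layered problem within $1+2/e-\epsilon$, even with zero opening costs.*

**Proof:** For some $\psi>0$, it is NP-hard to distinguish 3-colorable 5-regular graphs $G=(V,E)$ from those in which every 3-coloring leaves at least a $\psi$ fraction of the edges monochromatic [12].

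Fix $t$. Call $\mathbf e\in E^t$ and $\mathbf v\in V^t$ *neighbors* if each coordinate of $\mathbf v$ is an endpoint of the corresponding coordinate of $\mathbf e$. A label of $\mathbf v$ is an element of $[3]^t$. A label of $\mathbf e$ properly colors the two ends of each coordinate, so there are $6^t$ such labels. Each of them projects to a label of every neighbor. A labeling *satisfies* a pair of neighbors if their labels agree under this projection.

If $G$ is 3-colorable, permuting the colors separately in each coordinate gives $6^t$ labelings that satisfy all pairs. Together they use each label of each $\mathbf e$ exactly once. In the other case, Raz's parallel repetition theorem [21] shows that no labeling satisfies more than a fraction $s_t$ of the pairs, where $s_t\to0$ as $t\to\infty$.

Fix an integer $h\ge2$ and let $r\ge6^t$. Create $\lceil r/6^t\rceil$ facilities for each pair $(\mathbf e,a)$, where $a$ is a label of $\mathbf e$. Create a client for each tuple $(\mathbf v,\mathbf e_1,\dots,\mathbf e_h,w)$, where the $\mathbf e_l$ are neighbors of $\mathbf v$ and $w:[3]^t\to[h]$. This client is covered by the copies of $(\mathbf e_l,a)$ whenever $w$ maps the projection of $a$ to $l$.

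If $G$ is 3-colorable, each of the $6^t$ labelings gives a set of facilities that covers all clients. Using the copies we get $r$ disjoint such sets, and every client pays $r$.

In the other case, take any layered solution, and pick a random layer and an independent random client. Let $A_{\mathbf e}$ be the set of labels $a$ for which the layer contains a copy of $(\mathbf e,a)$. The layers are disjoint, so for every $\mathbf e$ we have $\mathrm E|A_{\mathbf e}|\le\mu:=1+6^t/r\le2$. Say that there is a *collision* if the projections of $A_{\mathbf e_1},\dots,A_{\mathbf e_h}$ to $\mathbf v$ are not pairwise disjoint.

Fix an integer $b$. For $l\ne l'$, the probability that $A_{\mathbf e_l}$ and $A_{\mathbf e_{l'}}$ both have size at most $b$ and have intersecting projections is at most $b^2s_t$. To see this, label each $\mathbf e$ at random from $A_{\mathbf e}$. Independently, label each $\mathbf v$ by projecting a random element of $A_{\mathbf e'}$, for a random neighbor $\mathbf e'$. Use arbitrary labels where a set is empty. The expected fraction of satisfied pairs is at least $1/b^2$ times the probability in question. With Markov's inequality for the large sets, a collision therefore has probability at most $2h/b+h^2b^2s_t$.

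If there is no collision, the probability over $w$ that the layer fails to cover the client is at least $(1-1/h)^{\sum_l|A_{\mathbf e_l}|}$. By Jensen's inequality, the overall probability of failure is at least
$$(1-1/h)^{h\mu}-2h/b-h^2b^2s_t.$$
Choose $h$, $b$, $t$ and $r$ large, in this order, so that this exceeds $1/e-\epsilon/2$. The average client then pays more than $(1+2/e-\epsilon)r$. For fixed parameters, the instance has polynomial size. ■
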